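# Finding Performatively Stable Models via an Unknown Unstable Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

A model is performatively stable if retraining on the data it induces returns the same model. Such a model is easy to find when retraining is a contraction. Slightly beyond that regime, the task is known to require exponentially many retraining rounds in the model dimension $d$. We show that the exponent is governed instead by the number $\ell$ of directions through which a model strongly affects its data, even when these directions are unknown and their effect is nonlinear. For fixed $\ell\ge2$ and fixed sensitivity parameters, with contraction in the remaining directions, the deterministic query complexity of finding an $\varepsilon$-stable model is $\widetilde\Theta(\varepsilon^{-(\ell-1)})$, independently of $d$. When the remaining directions are only nonexpansive, $(L/\varepsilon)^{O(\ell)}$ queries suffice, where $L$ is the strength of the feedback. We also give an algorithm that runs in polynomial time for every fixed $\ell$. The last two results extend to variational inequalities that are monotone apart from $\ell$ unknown directions.

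## 1 Introduction

Unlike in classical supervised learning, a deployed predictor often changes the population on which it is evaluated. Perdomo et al. (2020) formalized this effect as *performative prediction*. Its basic solution concept is a fixed point of the retraining map $G$, which sends a deployed model to the risk minimizer for the distribution that the model induces. They proved that repeated retraining converges when the Lipschitz constant of $G$ is below one, and that it can fail otherwise.

The difficulty is that the learner does not control how strongly the population reacts. Anagnostides et al. (2026) showed that no other algorithm removes this difficulty in general. Already at Lipschitz constant $1+O(\varepsilon)$, finding an $\varepsilon$-stable model is PPAD-hard and needs $2^{\Omega(d)}$ queries. Their positive results, and those of Diakonikolas (2025), concern maps that expand very little.

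These results leave open the case of a population that reacts strongly, but only to a few scores computed from the model. One such score is enough to destroy contraction, and the learner typically does not know which scores matter.

We approach this case with an idea from learning-based control. Toso, Ye and Anderson (2025) stabilize an unknown linear system by learning its *left* unstable subspace, applying feedback through that subspace alone, and raising a discount factor to one. We carry this idea over to nonlinear fixed-point problems and ask:

- *Can a stable model be found at the cost of an $\ell$-dimensional problem when the $\ell$ unstable directions are unknown?*
- *What is the price of not knowing them?*
- *Can the search be done in polynomial time?*

These questions are our formulation of the gap between the known algorithms and the known hardness results.

### 1.1 Contributions

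- **The optimal exponent:** For fixed sensitivity parameters and $\ell\ge2$, $O(\varepsilon^{-(\ell-1)}\log(1/\varepsilon))$ queries suffice in every dimension (Theorem 1). Up to the logarithm, this many are necessary even if the subspace is known (Theorem 4).

- **The price of an unknown representation:** A second algorithm has a dimension-free query bound that is polynomial in all parameters for fixed $\ell$. Not knowing the representation contributes only an additive term to this bound, and nonlinear representations are allowed (Theorem 2). Some polynomial price is unavoidable, already for $\ell=1$ (Theorem 4).

- **Polynomial time:** For each fixed $\ell$, we give a randomized algorithm whose running time is polynomial in $d$, $1/\varepsilon$ and the feedback strength (Theorem 3). It also applies to variational inequalities, and hence to concave games (Corollary 1).

### 1.2 Related Work

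- **Stability beyond contraction:** The closest work is Anagnostides et al. (2026), discussed above. Another response to hardness is to accept a distribution over points (Zhang et al., 2025; Farina and Perdomo, 2026). We return a single model.

- **Known low-dimensional structure:** Enumerating a known low-dimensional statistic gives approximation schemes for indefinite quadratic programs (Vavasis, 1992) and fixed-rank games (Kannan and Theobald, 2010). There the statistic is read off an explicit matrix. Here it is hidden in a nonlinear black box. The query complexity of Brouwer fixed points in fixed dimension is due to Hirsch, Papadimitriou and Vavasis (1989) and Chen and Deng (2008).

- **Unstable subspaces:** The recursive projection method of Shroff and Keller (1993) treats a few unstable modes separately, with local guarantees. Feedback through finitely many observed coordinates is used in data assimilation (Azouani, Olson and Titi, 2014). Toso et al. (2025) recover the left subspace by simulating the adjoint system. That step uses linearity and $d$ probes, so we need a replacement for it.

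- **Online learning and continuation:** Algorithm 2 plays a fixed point of a learned map, following Hazan and Kale (2007) and Gordon, Greenwald and Marks (2008). Its continuous cells resemble those of Kakade and Foster (2004), and its candidates guess their own mistakes as in Ben-David, Pál and Shalev-Shwartz (2009). Algorithm 3 is a continuation method based on Browder (1960).

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb B^k$ for the unit ball of $\mathbb R^k$. The projection onto a convex set $\mathcal X$ is $P_{\mathcal X}$. The map $\operatorname{clip}$ truncates singular values at one; it is the Frobenius projection onto $\{\Psi:\|\Psi\|\le1\}$. The notation $\widetilde\Theta$ hides logarithmic factors.

## 2 Problem Formulation

Let $\mathcal X\subseteq\mathbb B^d$ be a known nonempty compact convex set, and let $G:\mathcal X\to\mathcal X$. A query at $x$ returns $G(x)$. We assume that, for an **unknown** $\Phi\in\mathbb R^{d\times\ell}$ with orthonormal columns,

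$$
\|G(x)-G(y)\|\le\gamma\|x-y\|+L\|\Phi^\top(x-y)\|\qquad\text{for all }x,y\in\mathcal X. \tag{1}
$$

The parameters $\ell$, $\gamma\in[0,1]$ and $L\ge1$ are known. The same $\Phi$ must work on all of $\mathcal X$. We do not assume that $G$ is differentiable.

**Goal:** Given $\varepsilon\in(0,1/2]$, find an *$\varepsilon$-stable* point, that is, an $x\in\mathcal X$ with $\|G(x)-x\|\le\varepsilon$. We count the output as a query.

In performative prediction, $G(x)$ minimizes $R_x(\cdot)=\mathbb E_{\xi\sim\mathcal D(x)}f(\cdot\,;\xi)$ over $\mathcal X$. Suppose that $f$ is $\alpha$-strongly convex in the model and that its gradient is $\beta$-Lipschitz in $\xi$. As in Perdomo et al. (2020), the optimality conditions give $\|G(x)-G(y)\|\le(\beta/\alpha)W_1(\mathcal D(x),\mathcal D(y))$, where $W_1$ is the Wasserstein distance. Hence (1) holds whenever

$$
W_1(\mathcal D(x),\mathcal D(y))\le\frac{\alpha}{\beta}\Big(\gamma\|x-y\|+L\|\Phi^\top(x-y)\|\Big).
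$$

Conversely, every $G$ arises in this way, with $f(x;\xi)=\frac12\|x-\xi\|^2$ and $\mathcal D(x)$ the point mass at $G(x)$.

**Remark 1.** We call $\operatorname{col}(\Phi)$ the *left* unstable subspace because it describes the inputs to which $G$ is sensitive. The outputs need not reveal it. For example, on $\mathbb B^d$, answering zero to any $d-2$ queries is consistent with $G(x)=\langle\phi,x\rangle e_1$ for two orthogonal unit vectors $\phi$. A dimension-free deterministic method therefore cannot begin by identifying $\Phi$.

### 2.1 Feedback Through the Unstable Coordinates

In the rest of Section 2 and in Section 3, let $\gamma<1$, $\mu=(1-\gamma)/4$ and $K=L^2/(4\mu)$. Consider a guess $\Psi\in\mathbb R^{d\times\ell}$ with $\|\Psi\|\le1$. We say that $\Psi$ *explains* a pair $x,y$ if

$$
\|G(x)-G(y)\|^2\le(1-2\mu)\|x-y\|^2+2K\|\Psi^\top(x-y)\|^2. \tag{2}
$$

For a set point $z\in\mathbb R^\ell$, add a feedback term of rank at most $\ell$ to the residual:

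$$
F_z(x)=x-G(x)+K\Psi(\Psi^\top x-z).
$$

**Lemma 1.** *Suppose that $\Psi$ explains every pair. Then $F_z$ is $\mu$-strongly monotone and $4K$-Lipschitz. Let $x(z)\in\mathcal X$ be the unique point with $\langle F_z(x(z)),y-x(z)\rangle\ge0$ for all $y\in\mathcal X$. The map $z\mapsto x(z)$ is $(K/\mu)$-Lipschitz, and*

$$
\|G(x(z))-x(z)\|\le K\|\Psi^\top x(z)-z\|.
$$

### 2.2 The Low-Dimensional Fixed-Point Problem

By Lemma 1, it is enough to find an approximate fixed point of $z\mapsto\Psi^\top x(z)$ on $[-1,1]^\ell$. The next lemma shows that this search is useful even when the guess is wrong.

**Lemma 2.** *There is a deterministic procedure $\mathrm{Solve}(\Psi)$ that returns either an $\varepsilon$-stable point or a pair that $\Psi$ does not explain. For fixed $\ell,L,\gamma$, it makes $O(\varepsilon^{-(\ell-1)}\log(1/\varepsilon))$ queries if $\ell\ge2$, and $O(\log^2(1/\varepsilon))$ queries if $\ell=1$.*

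## 3 Learning the Unstable Representation from Failures

We learn only as much about $\Phi$ as the search requires. An unexplained pair identifies a direction on which the guess is wrong. It does not identify the sign of the error, so we try every possible perceptron update.

**Lemma 3.** *Let $\|\Psi\|\le1$.*

*(a) If $\Psi$ does not explain $x,y$, then $v=(x-y)/\|x-y\|$ satisfies $\|(\Phi-\Psi)^\top v\|>2\mu/L$.*

*(b) If $\|v\|\le1$ and $\|(\Phi-\Psi)^\top v\|>b>0$, then one of the $2\ell$ matrices*

$$
\Psi'=\operatorname{clip}\big(\Psi\pm(b/\sqrt\ell)\,ve_j^\top\big),\qquad j=1,\dots,\ell, \tag{3}
$$

*satisfies $\|\Phi-\Psi'\|_F^2\le\|\Phi-\Psi\|_F^2-b^2/\ell$. Starting from $\Psi=0$, at most $\ell^2/b^2$ such improving updates can be made in succession.*

**Algorithm 1: Search over representations**

1. Initialize a first-in, first-out queue with $\Psi=0$.
2. Remove the first matrix $\Psi$ and run $\mathrm{Solve}(\Psi)$. If it finds an $\varepsilon$-stable point, output that point.
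3. Otherwise, form $v$ from the unexplained pair. Append the matrices (3) with $b=2\mu/L$, and return to step 2.

## 4 Finding Stable Models Without Branching

Algorithm 1 has an essentially optimal dependence on $\varepsilon$, but its search tree can be exponentially large in $L/(1-\gamma)$. We now give two ways to avoid the tree. Both allow $\gamma=1$.

### 4.1 Averaging Over Representations

Define

$$
\theta=\max\{\sqrt{1-\gamma},\varepsilon\},\qquad M=\frac{L}{\varepsilon\theta},\qquad h=\frac1{48M}.
$$

Among models whose unstable coordinates nearly agree, all large retraining steps point toward a common target.

**Lemma 4.** *Let finitely many pairs $(x_n,g_n)\in\mathcal X\times\mathcal X$ satisfy $\|g_n-x_n\|>\varepsilon$ and*

$$
\|g_n-g_{n'}\|\le\gamma\|x_n-x_{n'}\|+\varepsilon\theta/6 .
$$

*Put $u_n=(g_n-x_n)/\|g_n-x_n\|$. Then some $y\in\mathcal X$ satisfies $\langle u_n,y-x_n\rangle\ge\varepsilon/4$ for all $n$.*

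We learn one target for each cell of $\mathbb B^\ell$. Let $\mathcal C$ be an $h$-net of $\mathbb B^\ell$ of size $\chi\le(3/h)^\ell$. For $c\in\mathcal C$, let $k_c(z)$ be proportional to $\max\{2h-\|z-c\|,0\}$, normalized so that $\sum_ck_c(z)=1$.

The algorithm maintains $N$ *candidates*. At round $n$, candidate $i$ supplies a continuous map $\varphi_{n,i}:\mathcal X\to\mathbb B^\ell$ determined by the previous queries.

**Algorithm 2: Averaging over representations**

1. Given a horizon $T$, set $\lambda=\sqrt{2\log N/T}$ and $\eta=2\sqrt{\chi/T}$. Start with uniform weights $p_{1,i}$ and arbitrary targets $y_{1,i,c}\in\mathcal X$.
2. At round $n$, let $\psi_{n,i}(x)=\sum_ck_c(\varphi_{n,i}(x))\,y_{n,i,c}$. Choose $x_n\in\mathcal X$ such that $x_n=\sum_ip_{n,i}\psi_{n,i}(x_n)$.
3. Query $x_n$ and receive $g_n$. If $\|g_n-x_n\|\le\varepsilon$, output $x_n$.
4. Otherwise, with $u_n$ as in Lemma 4, update and return to step 2:

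$$
p_{n+1,i}\propto p_{n,i}e^{\lambda\langle u_n,\psi_{n,i}(x_n)\rangle},\qquad
y_{n+1,i,c}=P_{\mathcal X}\big(y_{n,i,c}+\eta\,k_c(\varphi_{n,i}(x_n))\,u_n\big).
$$

The point in step 2 exists by Brouwer's theorem. Finding it uses no queries, but we do not claim that it can be found efficiently.

### 4.2 Discounting With Locally Learned Subspaces

For an efficient method, assume that $r_0\mathbb B^d\subseteq\mathcal X$ for a known $r_0>0$. Let $\delta=\varepsilon/8$ and $\sigma=\delta/L$. With $\zeta$ uniform on $\mathbb B^d$, define

$$
G_\sigma(x)=\mathbb E\,G\big((1-\sigma)x+\sigma r_0\zeta\big),\qquad H(x,t)=x-t\,G_\sigma(x).
$$

The variable $t$ is a discount factor. At $t=0$ the only zero of $H$ is $x=0$, and zeros with $t$ close to one are nearly stable. The zero set can fold and branch, so we cannot simply increase $t$. We instead explore a whole connected component, which the next lemma shows to be small.

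Write $w=(x,t)$ and $\pi w=(\Phi^\top x,t)\in\mathbb R^{\ell+1}$. For $j=0,1,2$, let

$$
\mathcal W_j=\big(1-(3-j)\delta\big)\mathcal X\times\big[-j\delta,\;1-(3-j)\delta\big].
$$

**Lemma 5.** *We have $\|G_\sigma-G\|\le4\delta$ on $\mathcal X$. On $\mathcal W_2$, the map $H$ is $4L$-Lipschitz, its Jacobian is $L_2$-Lipschitz with $L_2=6L^2d/(\delta r_0)$, and*

$$
\delta\|w-w'\|\le\|H(w)-H(w')\|+3L\|\pi(w-w')\|. \tag{4}
$$

Set $r=\delta^2/(10^4LL_2)$ and $s=\delta r/(100L)$. Below, values of $H$ are estimated to accuracy $\delta s/30$, and Jacobians to accuracy $\delta s/(30r)$.

**Algorithm 3: Exploring the discounted problem**

1. Start with the accepted set $\mathcal A=\{(0,0)\}$.
2. Take an unprocessed $c\in\mathcal A$, and compute estimates $\widehat H$ of $H(c)$ and $\widehat J$ of $DH(c)$.
3. Let $U$ be spanned by the eigenvectors of $\widehat J^\top\widehat J$ with eigenvalue below $\delta^2/4$. Let $v_0$ minimize $\|\widehat H+\widehat Jv\|$ over $v\in U^\perp$.
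4. For each $u$ in a grid in $U$ that covers $\{u\in U:\|u\|\le3r\}$ to within $s/2$, consider $c'=c+u+v_0$. Accept $c'$ if it lies in $\mathcal W_1$, is at distance at least $r$ from $\mathcal A$, and its estimated value of $H$ has norm at most $\delta r/10$.
5. Repeat until all accepted points are processed. Output the $x$-component of an accepted point with the largest $t$.

## 5 Complexity Analysis

We now state the main results. Full proofs are in the appendix.

**Theorem 1.** *Let $\gamma<1$ and $\kappa=L/(1-\gamma)$. Algorithm 1 returns an $\varepsilon$-stable point after at most $(2\ell)^{4\ell^2\kappa^2+1}$ calls to $\mathrm{Solve}$. For fixed $\ell,L,\gamma$, its number of queries is therefore*

$$
O\big(\varepsilon^{-(\ell-1)}\log(1/\varepsilon)\big)\ \text{ if }\ell\ge2,\qquad O\big(\log^2(1/\varepsilon)\big)\ \text{ if }\ell=1,
$$

*uniformly in $d$ and $\mathcal X$.*

**Theorem 2.** *Let $\gamma\le1$. With suitable candidates, Algorithm 2 returns an $\varepsilon$-stable point within*

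$$
O\Big(\varepsilon^{-2}\big[(144M)^\ell+\ell^2M^2\log(2\ell M)\big]\Big)
$$

*queries, where the implied constant is absolute.*

*More generally, suppose that (1) holds with $\Phi^\top(x-y)$ replaced by $\varphi(x)-\varphi(y)$. Suppose that the unknown $\varphi$ is within uniform distance $h$ of one of $N$ known continuous maps $\mathcal X\to\mathbb B^\ell$. Then $O(\varepsilon^{-2}[(144M)^\ell+\log N])$ queries suffice.*

*In both cases, if each answer is an arbitrary point of $\mathcal X$ within $Lh$ of $G(x_n)$, the output is $2\varepsilon$-stable.*

Since $M\le L/\varepsilon^2$, the first bound is $(L/\varepsilon)^{O(\ell)}$. The last statement allows inexact retraining, for example on finite samples.

**Theorem 3.** *Let $\gamma\le1$, $r_0\mathbb B^d\subseteq\mathcal X$ and $p\in(0,1)$. With probability at least $1-p$, Algorithm 3 returns an $\varepsilon$-stable point. It uses*

$$
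\big(dL/(\varepsilon r_0)\big)^{O(\ell)}\log(2/p)
$$

*queries, membership tests for $\mathcal X$, arithmetic operations, and symmetric eigendecompositions of size $d+1$.*

**Theorem 4.** *Let $\mathcal X=\mathbb B^d$ and consider deterministic algorithms.*

*(a) Fix $\ell\ge2$. For every $d\ge\ell$, $L\ge2$ and $\gamma\in[0,1]$, finding an $\varepsilon$-stable point requires $\Omega(\varepsilon^{-(\ell-1)})$ queries, even if $\Phi$ is known.*

*(b) Let $\ell=1$ and $\gamma=0$. If $\Phi$ is known, $O(\log(L/\varepsilon))$ queries suffice. If it is unknown, $T$ queries do not suffice whenever $2T\le d$, $\sqrt2\,T^{5/2}\le L$ and $3T\varepsilon<1$.*

Theorems 1 and 4(a) give the rate $\widetilde\Theta(\varepsilon^{-(\ell-1)})$. Theorem 4(b) shows that hiding the subspace can turn a logarithmic dependence on $L$ into a polynomial one.

**Proof idea:** For Theorem 1, one branch of the search tree moves closer to $\Phi$ at every failure. For Theorem 2, Lemma 4 gives a strategy that gains $\varepsilon/4$ over the algorithm in almost every unsuccessful round, which contradicts the regret bound. For Theorem 3, inequality (4) is used twice. It bounds the dimension of each local search, and it bounds the number of accepted points by a packing number in $\mathbb R^{\ell+1}$.

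**Corollary 1.** *Let $F:\mathcal X\to\mathbb B^d$ be $1$-Lipschitz. Suppose that, for an unknown $\Phi$ as above,*

$$
\langle F(x)-F(y),x-y\rangle\ge-\|x-y\|\,\|\Phi^\top(x-y)\|\qquad\text{for all }x,y\in\mathcal X.
$$

*A point $x\in\mathcal X$ with $\max_{y\in\mathcal X}\langle F(x),x-y\rangle\le\varepsilon$ can be found with $(1/\varepsilon)^{O(\ell)}$ evaluations of $F$. If $r_0\mathbb B^d\subseteq\mathcal X$ and projections onto $\mathcal X$ are available, such a point can also be found in randomized time $(d/(\varepsilon r_0))^{O(\ell)}$.*

If $F$ stacks the negative payoff gradients of a concave game, this point is an $\varepsilon$-Nash equilibrium.

## 6 Conclusions and Future Work

When strong performative effects pass through $\ell$ fixed directions, the query exponent for finding a stable model is that of an $\ell$-dimensional fixed-point problem. The directions need not be known or identified.

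Our three upper bounds come from different algorithms. Algorithm 1 has the optimal exponent, but its constant is exponential in $\kappa^2$. Algorithm 2 is efficient only in queries. Algorithm 3 is computationally efficient for fixed $\ell$, but pays $d^{O(\ell)}$. We have not shown that time $\operatorname{poly}(d)\,(L/\varepsilon)^{O(\ell)}$ is possible, and efficient algorithms for nonlinear representations also remain open.

# Appendix

## A Appendix Roadmap

Appendix B states the published results that we use. Appendices C, D and E analyze Algorithms 1, 2 and 3. Appendix F proves the lower bounds, and Appendix G proves Corollary 1.

## B Auxiliary Results

**Fact 1 (Chen and Deng, 2008).** Fix $\ell\ge2$. Consider self-maps $q$ of $[-1,1]^\ell$ that are $\Lambda$-Lipschitz in $\|\cdot\|_\infty$, where $\Lambda\ge1$. For $\tau\in(0,1)$, a deterministic algorithm finds $z$ with $\|q(z)-z\|_\infty\le\tau$ in $O((\Lambda/\tau)^{\ell-1})$ queries. For a suitable constant $\Lambda=\Lambda_\ell$, every deterministic algorithm needs $\Omega(\tau^{-(\ell-1)})$ queries. For $\ell=1$, bisection uses $O(\log(2\Lambda/\tau))$ queries.

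**Fact 2 (Kirszbraun, 1934; McShane, 1934).** A Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant. The same holds for real-valued functions on any metric space.

**Fact 3 (Browder, 1960).** Let $\mathcal X\subset\mathbb R^d$ be nonempty, compact and convex, and let $g:\mathcal X\times[a,b]\to\mathcal X$ be continuous. Then $\{(x,t):g(x,t)=x\}$ has a connected subset that meets both $t=a$ and $t=b$.

**Fact 4 (see Cesa-Bianchi and Lugosi, 2006).** With $N$ experts and rewards in $[-1,1]$, exponential weights with rate $\sqrt{2\log N/T}$ has regret at most $\sqrt{2T\log N}$ on every reward sequence of length $T$.

We also use a consequence of the Cauchy–Schwarz inequality:

$$
(\rho a+b)^2\le\rho a^2+\frac{b^2}{1-\rho}\qquad(0\le\rho<1). \tag{5}
$$

## C Search Over Representations

**Proof of Lemma 1.** Write $\Delta=x-y$ and $\Delta G=G(x)-G(y)$. By (2),

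$$
\langle\Delta-\Delta G,\Delta\rangle\ge\tfrac12\|\Delta\|^2-\tfrac12\|\Delta G\|^2\ge\mu\|\Delta\|^2-K\|\Psi^\top\Delta\|^2 .
$$

The feedback term adds $K\|\Psi^\top\Delta\|^2$, which proves strong monotonicity. Since $K\ge1$, inequality (2) makes $G$ Lipschitz with constant $\sqrt{1+2K}\le2K$. Hence $F_z$ is $4K$-Lipschitz.

Let $x=x(z)$ and $x'=x(z')$. Their variational inequalities give

$$
\mu\|x-x'\|^2\le\langle F_z(x)-F_z(x'),x-x'\rangle\le\langle F_{z'}(x')-F_z(x'),x-x'\rangle\le K\|z-z'\|\,\|x-x'\|.
$$

Finally, testing the variational inequality for $x$ at $y=G(x)$ gives

$$
\|G(x)-x\|^2\le K\|\Psi^\top x-z\|\,\|G(x)-x\|.\qquad\blacksquare
$$

This proof uses only (2), and not (1).

**Proof of Lemma 2.** Set $\tau=\varepsilon/(5K\sqrt\ell)$ and $\Lambda=\sqrt\ell K/\mu$. Run the algorithm of Fact 1 with these parameters, and make it query its output. Answer each of its queries $z$ as follows.

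From a fixed point of reference in $\mathcal X$, perform $\lceil32K^2\mu^{-2}\log(2/\tau)\rceil$ iterations of

$$
x\leftarrow P_{\mathcal X}\Big(x-\frac{\mu}{16K^2}F_z(x)\Big),
$$

and call the result $\tilde x(z)$. Let $(z_i,a_i)$ be the earlier queries and answers. Return $\Psi^\top\tilde x(z)$ after moving each coordinate $j$ to the nearest point of

$$
I_j=\Big[\max_i\big(a_{ij}-\Lambda\|z-z_i\|_\infty\big),\ \min_i\big(a_{ij}+\Lambda\|z-z_i\|_\infty\big)\Big],
$$

where $I_j=\mathbb R$ for the first query.

By induction, these intervals are nonempty, and the answers are $\Lambda$-Lipschitz and lie in the cube. By Fact 2, applied coordinatewise and followed by truncation, the answers agree with a $\Lambda$-Lipschitz self-map of the cube. Thus, whatever $G$ is, the algorithm stops within its budget at a point $z$ whose answer is within $\tau$ of $z$ in $\|\cdot\|_\infty$.

Query $\tilde x(z)$ and return it if it is $\varepsilon$-stable. Otherwise, return an unexplained pair of queried points. The query count is as claimed. It remains to show that such a pair exists in the second case.

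Suppose first that $\Psi$ explains every pair in $\mathcal X$. By Lemma 1, each iteration multiplies the squared distance to $x(z)$ by at most $1-\mu^2/(16K^2)$. Hence $\|\tilde x(z)-x(z)\|\le\tau$. The map $q(z)=\Psi^\top x(z)$ is $\Lambda$-Lipschitz in $\|\cdot\|_\infty$.

If all earlier answers are within $\tau$ of $q$ in each coordinate, then the left end of $I_j$ is at most $q_j(z)+\tau$ and its right end is at least $q_j(z)-\tau$. The new answer is therefore also within $\tau$ of $q$. At the final $z$ we obtain $\|q(z)-z\|\le2\sqrt\ell\,\tau$, and Lemma 1 gives

$$
\|G(\tilde x(z))-\tilde x(z)\|\le2K\sqrt\ell\,\tau+(1+2K)\tau\le\varepsilon .
$$

Now suppose only that $\Psi$ explains every *queried* pair. The right side of (2) is the square of a Hilbert norm. By Fact 2, followed by projection onto $\mathcal X$, the observed values extend to a map $G':\mathcal X\to\mathcal X$ that satisfies (2) everywhere. The procedure runs identically on $G$ and $G'$, and its last query is $\varepsilon$-stable for $G'$. The two maps agree at that point, so it is $\varepsilon$-stable for $G$. ∎

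**Proof of Lemma 3.** (a) If $\|(\Phi-\Psi)^\top v\|\le2\mu/L$, then (1) gives

$$
\|\Delta G\|\le(1-2\mu)\|\Delta\|+L\|\Psi^\top\Delta\|.
$$

Inequality (5) with $\rho=1-2\mu$ then gives (2), so the pair is explained.

(b) Let $a=b/\sqrt\ell$. Some coordinate $j$ of $(\Phi-\Psi)^\top v$ exceeds $a$ in absolute value. With the matching sign, the update before clipping decreases the squared Frobenius distance to $\Phi$ by at least $2a^2-a^2\|v\|^2\ge a^2$. Clipping cannot increase this distance, because $\|\Phi\|\le1$. The initial squared distance is $\ell$. ∎

**Proof of Theorem 1.** Start at the root of the search tree. At each unsuccessful node, move to the improving child provided by Lemma 3. This path has length at most $\ell^2L^2/(4\mu^2)=4\ell^2\kappa^2$, so it ends at a successful node. Breadth-first search visits at most $(2\ell)^{4\ell^2\kappa^2+1}$ nodes up to that depth. Lemma 2 bounds the cost of each. ∎

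## D Averaging Over Representations

**Proof of Lemma 4.** By the minimax theorem, it suffices to find, for each probability vector $(a_n)$, a point $y\in\mathcal X$ with $\sum_na_n\langle u_n,y-x_n\rangle\ge\varepsilon/4$.

Let $v_n=g_n-x_n$, and let $\mathbb E$ average over $n$ with weights proportional to $a_n/\|v_n\|$. Write $V_x=\mathbb E\|x-\mathbb Ex\|^2$, and define $V_g$ and $V_v$ in the same way. Choose $y=\mathbb Eg\in\mathcal X$. Expanding $g=x+v$ gives

$$
\mathbb E\langle v,y-x\rangle=\|\mathbb Ev\|^2+\tfrac12(V_v+V_x-V_g)\ge\tfrac12\mathbb E\|v\|^2-\tfrac12(V_g-V_x).
$$

Put $\omega=\varepsilon\theta/6$. Applying the hypothesis to two independent indices and using Minkowski's inequality yields $\sqrt{V_g}\le\gamma\sqrt{V_x}+\omega$. There are two cases.

- If $\theta=\sqrt{1-\gamma}$, then (5) gives $V_g-V_x\le\omega^2/(1-\gamma)\le\varepsilon^2/2$.
- If $\theta=\varepsilon$, then $V_x\le1$ gives $V_g-V_x\le3\omega=\varepsilon^2/2$.

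Since $\|v_n\|>\varepsilon$, in both cases

$$
\mathbb E\langle v,y-x\rangle\ge\tfrac14\mathbb E\|v\|^2\ge\tfrac\varepsilon4\,\mathbb E\|v\|.
$$

Dividing by $\mathbb E\|v\|$ gives the required inequality. ∎

**Proof of Theorem 2.** We allow answer errors up to $Lh$ throughout. In the linear case, write $\varphi(x)=\Phi^\top x$. Suppose that the algorithm completes $T$ rounds without stopping.

Fix a candidate $i$. Call round $n$ *good* if $\|\varphi_{n,i}(x_n)-\varphi(x_n)\|\le h$, and suppose that at most $m$ rounds are not good. Abbreviate $k_{n,c}=k_c(\varphi_{n,i}(x_n))$.

*Targets.* Fix $c\in\mathcal C$. Any two good rounds $n,n'$ with $k_{n,c},k_{n',c}>0$ satisfy $\|\varphi(x_n)-\varphi(x_{n'})\|\le6h$. Hence

$$
\|g_n-g_{n'}\|\le\gamma\|x_n-x_{n'}\|+8Lh=\gamma\|x_n-x_{n'}\|+\varepsilon\theta/6 .
$$

Lemma 4 gives a target $y_c^\star\in\mathcal X$ for these rounds. If there are none, choose $y_c^\star$ arbitrarily. Each good round contributes at least $\varepsilon/4$ to the following sum, and every other round contributes at least $-2$. Thus

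$$
\sum_{n,c}k_{n,c}\langle u_n,y_c^\star-x_n\rangle\ge\varepsilon T/4-3m. \tag{6}
$$

*Regret.* Projection is nonexpansive, so

$$
2\eta k_{n,c}\langle u_n,y_c^\star-y_{n,i,c}\rangle\le\|y_{n,i,c}-y_c^\star\|^2-\|y_{n+1,i,c}-y_c^\star\|^2+\eta^2k_{n,c}^2 .
$$

Summing, and using $\sum_ck_{n,c}^2\le1$, gives

$$
\sum_{n,c}k_{n,c}\langle u_n,y_c^\star-y_{n,i,c}\rangle\le2\chi/\eta+\eta T/2=2\sqrt{\chi T}.
$$

By the choice of $x_n$, the weighted average of the candidates' rewards at round $n$ is $\langle u_n,x_n\rangle$. Fact 4 therefore gives

$$
\sum_n\langle u_n,\psi_{n,i}(x_n)-x_n\rangle\le\sqrt{2T\log N}.
$$

Both regret bounds hold for every sequence, so $i$ and the targets may be chosen in hindsight. Adding them and comparing with (6), we obtain

$$
\varepsilon T/4\le3m+2\sqrt{\chi T}+\sqrt{2T\log N}.
$$

This is impossible if

$$
T>\max\{36m/\varepsilon,\ 576\chi/\varepsilon^2,\ 288\log N/\varepsilon^2\}. \tag{7}
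$$

*Candidates.* In the nonlinear case, use the $N$ given maps. One of them has $m=0$, and (7) gives the claim.

In the linear case, let $m=\lfloor\ell^2/h^2\rfloor$. Use one candidate for each string $(b_1,\dots,b_T)\in\{0,\pm e_1,\dots,\pm e_\ell\}^T$ with at most $m$ nonzero entries. This candidate supplies $x\mapsto\Psi_n^\top x$, where

$$
\Psi_1=0,\qquad\Psi_{n+1}=\operatorname{clip}\big(\Psi_n+(h/\sqrt\ell)\,x_nb_n^\top\big).
$$

Given the realized queries, build a string inductively. Put $b_n=0$ on good rounds, and use the improving update of Lemma 3(b) on the others. That part of the lemma does not involve $\gamma$, and it shows that at most $m$ rounds are not good. So this string is one of the candidates.

We have $N\le(2\ell T+1)^m$ and $\chi\le(144M)^\ell$. Therefore (7) holds for some

$$
T=O\big(\varepsilon^{-2}[\chi+m\log(\ell m/\varepsilon)]\big),
$$

which is the stated bound because $M\ge1/\varepsilon$.

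At termination, the true residual is at most $\varepsilon$ with exact answers, and at most $\varepsilon+Lh\le2\varepsilon$ otherwise. ∎

## E Exploring the Discounted Problem

**Proof of Lemma 5.** The map $G$ is $2L$-Lipschitz, and smoothing moves its argument by at most $2\sigma$. Thus $\|G_\sigma-G\|\le4\delta$. Using the same $\zeta$ at two points shows that $G_\sigma:\mathcal X\to\mathcal X$ also satisfies (1).

The Jacobian $DG_\sigma(x)$ is $1-\sigma$ times the average of the almost everywhere defined $DG$ over a ball of radius $\sigma r_0$. For two such balls whose centers are at distance $a$, the symmetric difference has relative volume at most $da/(\sigma r_0)$. Hence $DG_\sigma$ is Lipschitz with constant $2Ld/(\sigma r_0)$.

Since $DH=[\,I-tDG_\sigma,\ -G_\sigma\,]$, we get $\|DH\|\le4L$. Its Lipschitz constant is at most $2Ld/(\sigma r_0)+4L\le L_2$.

On $\mathcal W_2$ we have $|t|\le1-\delta$, so (1) gives

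$$
\|H(w)-H(w')\|\ge\delta\|x-x'\|-L\|\Phi^\top(x-x')\|-|t-t'|.
$$

Together with $\delta\|w-w'\|\le\delta\|x-x'\|+|t-t'|$, this proves (4). ∎

**Proof of Theorem 3.** Assume for now that all estimates have the stated accuracy. Let

$$
\mathcal Z=\{(x,t)\in\mathcal X\times[0,1-3\delta]:H(x,t)=0\}.
$$

Since $0\in\mathcal X$, we have $\mathcal Z\subseteq\mathcal W_0$. By convexity, the $\delta r_0$-neighborhood of $\mathcal W_j$ lies in $\mathcal W_{j+1}$ for $j=0,1$. Also $3r\le\delta r_0$.

*Step 1: each local search is low-dimensional.* Let $c\in\mathcal A$. Differentiating (4) gives $\|DH(c)v\|\ge\delta\|v\|$ for $v\in\ker\pi$. The Jacobian error is at most $\delta/2$, so $\|\widehat Jv\|\ge\delta\|v\|/2$ on $\ker\pi$. Every nonzero $v\in U$ satisfies the strict reverse inequality. Hence $U\cap\ker\pi=\{0\}$ and $\dim U\le\ell+1$. A cubic grid with $(\ell L/\delta)^{O(\ell)}$ points therefore suffices in step 4 of the algorithm.

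*Step 2: few points are accepted.* Every accepted point has $\|H\|\le\delta r/4$, and distinct accepted points are at least $r$ apart. By (4), their images under $\pi$ are at least $\delta r/(6L)$ apart. These images lie in $\sqrt2\,\mathbb B^{\ell+1}$. Comparing volumes gives

$$
|\mathcal A|\le\big(18L/(\delta r)\big)^{\ell+1}. \tag{8}
$$

In particular, the algorithm terminates.

*Step 3: nearby zeros are covered.* Let $c$ be processed, and let $w\in\mathcal Z$ satisfy $\|w-c\|\le3r$. Taylor's formula and the estimation bounds give

$$
\|\widehat H+\widehat J(w-c)\|\le\frac{\delta s}{30}+\frac{\delta s}{10}+\frac92L_2r^2\le\frac{\delta s}4,
$$

because $L_2r^2=\delta s/100$.

Write $w-c=u^\star+v^\star$ with $u^\star\in U$ and $v^\star\in U^\perp$. Both $\widehat H+\widehat Jv_0$ and $\widehat Ju^\star$ are orthogonal to $\widehat JU^\perp$. Therefore

$$
\tfrac\delta2\|v^\star-v_0\|\le\|\widehat J(v^\star-v_0)\|\le\|\widehat H+\widehat J(w-c)\|\le\tfrac{\delta s}4 .
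$$

Some grid point is within $s/2$ of $u^\star$, so the algorithm considers a point $c'$ with $\|c'-w\|\le s$. This point lies in $\mathcal W_1$ and satisfies $\|H(c')\|\le4Ls=\delta r/25$. It is therefore accepted unless it is already within $r$ of $\mathcal A$. In either case, the final set $\mathcal A$ has a point within $2r$ of $w$.

*Step 4: the search reaches the final discount factor.* By Step 3, at termination

$$
\{w\in\mathcal Z:\operatorname{dist}(w,\mathcal A)<3r\}=\{w\in\mathcal Z:\operatorname{dist}(w,\mathcal A)\le2r\}.
$$

This set is both open and closed in $\mathcal Z$. It contains $(0,0)$, which is the only point of $\mathcal Z$ with $t=0$. By Fact 3, applied to $tG_\sigma(x)$, it contains a point with $t=1-3\delta$. The output therefore has $t\ge1-3\delta-2r$, and

$$
\|x-G(x)\|\le\|H(x,t)\|+(1-t)+4\delta\le\delta r/4+7\delta+2r\le\varepsilon .
$$

*Step 5: estimation and cost.* We estimate $G_\sigma$ by sample averages and $DH$ by coordinate finite differences. With step $a\le r$ and value error $e$, the Jacobian error is at most $\sqrt{d+1}\,(L_2a/2+2e/a)$. Thus inverse polynomial values of $a$ and $e$, in the parameter $dL/(\varepsilon r_0)$, give the required accuracy.

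By Hoeffding's inequality, each estimate can be made to fail with probability at most $p'$ using a polynomial number of queries times $\log(2/p')$. Abort if $\dim U>\ell+1$ or if (8) is exceeded. The number of estimates is then always at most $(dL/(\varepsilon r_0))^{O(\ell)}$. A union bound completes the proof. ∎

## F Lower Bounds

**Proof of Theorem 4(a).** Let $C=[-\ell^{-1/2},\ell^{-1/2}]^\ell\times\{0\}\subseteq\mathbb B^d$. Let $q:C\to C$ be a rescaled instance from Fact 1. With $a=1/(\sqrt\ell\Lambda_\ell)$, define

$$
G(x)=(1-a)P_Cx+a\,q(P_Cx).
$$

This map satisfies (1) with $\gamma=0$, $L=2$ and $\Phi=[e_1,\dots,e_\ell]$. Each query to $G$ costs one query to $q$.

Since $G(x)\in C$, we have

$$
a\|q(P_Cx)-P_Cx\|=\|G(x)-P_Cx\|\le\|G(x)-x\|.
$$

An $\varepsilon$-stable point thus gives an $O(\varepsilon)$-approximate fixed point of $q$, and Fact 1 applies. ∎

**Proof of Theorem 4(b).** Suppose that $\Phi=\phi$ is known. Bisection finds $z\in[-1,1]$ with $|\langle\phi,G(z\phi)\rangle-z|\le\varepsilon/L$. By (1), the point $G(z\phi)$ is $\varepsilon$-stable.

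For the lower bound, we first answer according to a variant of Kakutani's shift map:

$$
G_0(x)=(1-\|x\|)\,b_1+\sum_{j<T}\langle x,b_j\rangle\,b_{j+1}.
$$

After query $x_n$, choose the unit vector $b_n$ orthogonal to $x_1,\dots,x_n$ and to $b_1,\dots,b_{n-1}$. This is possible because $d\ge2T$. Each answer then depends only on vectors already chosen. The map $G_0$ sends the ball to itself and is $\sqrt2$-Lipschitz.

Let $x$ be any of the $T$ queries, and put $v=G_0(x)-x$. Since $\langle x,b_T\rangle=0$, telescoping gives

$$
1-\|x\|=\sum_{j\le T}\langle v,b_j\rangle,\qquad\langle x,b_i\rangle=\sum_{j>i}\langle v,b_j\rangle .
$$

Each of these sums has absolute value at most $\sqrt T\|v\|$. The component of $x$ orthogonal to all the $b_j$ has norm at most $\|v\|$. Hence

$$
1\le(\sqrt T+T+1)\|v\|\le3T\|v\|,
$$

and no query is $\varepsilon$-stable.

It remains to show that the answers agree with an instance that has $\ell=1$ and $\gamma=0$. This is immediate for $T=1$. Otherwise, choose $\phi$ uniformly from the unit sphere of a $T$-dimensional subspace containing the queries. For a unit vector $u$ in that subspace, $\Pr(|\langle\phi,u\rangle|\le a)\le a\sqrt T$. A union bound over fewer than $T^2/2$ pairs gives a $\phi$ with

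$$
|\langle\phi,x_i-x_j\rangle|\ge T^{-5/2}\|x_i-x_j\|\qquad\text{for all }i,j.
$$

The answers are therefore an $L$-Lipschitz function of $\langle\phi,x\rangle$. Interpolate this function linearly between the observed values and extend it by constants. The resulting self-map of the ball satisfies (1) with $\ell=1$ and $\gamma=0$, and it produces the same answers. ∎

## G Variational Inequalities

**Proof of Corollary 1.** Let $a=\varepsilon/8$, $\widetilde F(x)=F(x)+2ax$ and $G(x)=P_{\mathcal X}(x-a\widetilde F(x))$. The map $\widetilde F$ is $2$-Lipschitz and bounded by $2$. With $\Delta=x-y$,

$$
\|G(x)-G(y)\|^2\le(1-4a^2+4a^2)\|\Delta\|^2+2a\|\Delta\|\,\|\Phi^\top\Delta\|\le\big(\|\Delta\|+\|\Phi^\top\Delta\|\big)^2 .
$$

So (1) holds with $\gamma=L=1$. Use Theorem 2 or Theorem 3 to find $x$ with $\|G(x)-x\|\le\tau:=\varepsilon^2/64$.

For every $y\in\mathcal X$, the projection inequality gives

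$$
a\langle\widetilde F(x),G(x)-y\rangle\le\langle x-G(x),G(x)-y\rangle\le2\tau .
$$

Consequently,

$$
\langle F(x),x-y\rangle\le2\tau/a+2\tau+4a\le\varepsilon.\qquad\blacksquare
$$
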